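# Manipulation-Proof Audits of Individual Fairness Require Exponential Candidate Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A regulator auditing a machine learning model usually relies on answers supplied by its provider, and can check only a few of them, the *canaries*, against the deployed system. Oblivious audits compensate by making the provider label a large candidate set, with no need to open the model. For demographic parity, a moderate candidate set and a few canaries suffice. In this paper, we determine how far this approach extends to individual fairness. For models with $d$ binary features and a provider who labels $N$ points, we show that the optimal number of canaries for detecting unfairness $\Delta$ is $(1+d/\log N)/\Delta$, up to a factor $O(\log^2 d)$. An oblivious audit whose candidate set is a union of subcubes attains the upper bound. The lower bound covers every protocol that uses the model as a black box, whatever its interaction or cryptography. Polynomial candidate sets thus save only logarithmic factors over auditing without the provider, and a constant number of canaries requires $2^{\Omega(d/\log^2 d)}$ labels. In contrast, $O(1/\Delta)$ canaries suffice if the provider commits to the model's code.

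## 1 Introduction

An external audit is informative only if the answers it examines come from the system that users face. Answers obtained through an audit interface are cheap, but the provider can falsify them. Answers collected covertly from the deployed system are reliable, but expensive. A central question for algorithmic governance is how much of the first kind of evidence can replace the second.

Godinot et al. (2026) address this question with the RESPIR protocol. The provider commits to labels on a candidate set of $N$ points. The auditor obtains some of them by Private Information Retrieval (PIR) and compares $k$ of these with canaries. The protocol is *model-agnostic*, since the provider only has to run its usual inference pipeline. Its authors analyze group fairness and propose the same design for other metrics. They present the candidate set as a practical substitute for verifiable private inference, which would bind the provider on the whole input space.

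In this work, we quantify what that substitution loses. For demographic parity between groups of constant mass, it loses little: $O(1/\Delta^2)$ random candidates exhibit an excess disparity $\Delta$, hiding it requires changing an $\Omega(\Delta)$ fraction of labels, and $O(1/\Delta)$ canaries notice the change. We show that the loss is exponential for audits that compare *similar individuals*. We make three contributions.

- We give a version of RESPIR for individual fairness with $O((1+d/\log N)/\Delta)$ canaries (Theorem 1). It retrieves $O(d/\Delta)$ labels, as many as the standard test of an honest provider.
- We prove that every model-agnostic protocol needs this many canaries, up to a factor $O(\log^2 d)$ (Theorem 2). This is our main result. The deceptive provider in the proof follows the protocol and only alters labels, so cryptographic checks on its messages cannot expose it.
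- We obtain the same trade-off for checking that no single feature often reverses a binary classifier's decision, and the same lower bound for monotonicity (Theorem 4).

**Outline.** Section 2 reviews earlier work and Section 3 defines the auditing game. Section 4 presents the protocol and the lower bound. Section 5 discusses their scope and consequences. The appendices contain the detailed proofs.

## 2 Background & Related Work

### 2.1 Audits and Manipulations

*Manipulation after the audit.* Yan and Zhang (2022) study providers who later switch to another model consistent with the audited answers. Godinot et al. (2024) and Verma et al. (2026) quantify the power of such providers when models are expressive.

*Manipulation during the audit.* Garcia Bourrée et al. (2025) detect falsified answers using the auditor's prior knowledge. Godinot et al. (2026) combine candidate sets with canaries, and we adopt their threat model. All these works concern group fairness.

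### 2.2 Related Work on Robust Verification

Three lines of work are close to our results.

*(1) Testing without a provider.* Individual fairness is a Lipschitz condition (Dwork et al. 2012). On the hypercube, testing it requires $\Omega(d)$ queries (Jha and Raskhodnikova 2013), and $O(d/\Delta)$ queries suffice in $L_1$ distance (Berman, Raskhodnikova, and Yaroslavtsev 2014). The hard instances of Jha and Raskhodnikova are built from parities. A provider can learn and describe these cheaply, so they give no lower bound in our setting.

*(2) Proofs of proximity.* Our audits are interactive proofs of proximity (Rothblum, Vadhan, and Wigderson 2013) in which the honest prover's queries are also counted. Amir, Goldreich, and Rothblum (2025) introduced such *doubly sub-linear* proofs and constructed them for several problems, including Hamming weight. Couteau, Melissaris, and Paris (2026) study them for model evaluation, where a gap $g$ requires $\Omega(1/g)$ verifier queries and $\Omega(1/g^2)$ queries in total. To our knowledge, no natural property was known for which making the verifier much cheaper than a tester makes the prover exponentially more expensive.

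*(3) Subsampling.* For tests that read independent samples, Blanc and Valiant (2025) show that subsampling from a polynomially larger pool makes an adversary who sees the pool essentially no stronger than one who acts in advance. Our results rule out an analogous principle for audits that choose related queries.

### 2.3 Techniques We Build On

The upper bound follows the idea of robust local testing (Ben-Sasson and Sudan 2006). It extends the coordinate-by-coordinate repair used in Lipschitz testing to blocks, through an argument of Crandall and Tartar (1980). The lower bound takes the form of an indifferentiability statement (Maurer, Renner, and Holenstein 2004), proved by comparing transcript probabilities (Patarin 2008). Its construction borrows bit sampling (Indyk and Motwani 1998) and first-come assignment to centers (Calinescu, Karloff, and Rabani 2001).

We repeatedly use the inequality of Hoeffding (1963): the mean of $s$ independent $[0,1]$-valued variables exceeds its expectation by $u$ with probability at most $e^{-2su^2}$.

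## 3 The Model-Agnostic Auditing Game

### 3.1 Individual Fairness

Let $\mathcal X=\{0,1\}^d$ carry the uniform distribution. We write $x\oplus e_i$ for $x$ with feature $i$ flipped, and call $\{x,x\oplus e_i\}$ an *$i$-edge*. The *ball* $\Gamma(x)$ consists of $x$ and its $d$ neighbors.

A model $h:\mathcal X\to[0,1]$ gives each individual's probability of a favorable decision. Fix $\lambda\in(0,1)$. A function is *fair* if its values at the two ends of every edge differ by at most $\lambda$. The unfairness of $h$ is

$$\operatorname{dist}(h):=\min_{v\text{ fair}}\ \mathbb E_x|h(x)-v(x)|.$$

This is the smallest expected fraction of decisions that must change to make the model fair. We use the same notation for functions on a subcube.

### 3.2 Auditing a Deceptive Provider

**Definition 1.** An *$(N,k)$-audit with gap $\Delta$* is a randomized interactive protocol with the following properties.

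- The honest provider accesses $h$ only through at most $N$ queries.
- The auditor accesses $h$ only through at most $k$ queries, the *canaries*, which the provider does not observe.
- If $h$ is fair, the honest provider passes with probability at least $2/3$.
- If $\operatorname{dist}(h)\ge\Delta$, every provider passes with probability at most $1/3$.

All queries may be adaptive and may occur at any time. Computation, communication and the number of rounds are unrestricted. The parties may use any setup or trusted functionality that has no access of its own to $h$. The definition therefore covers RESPIR with any candidate set, including one built iteratively.

Our lower bound uses the last property only for *label-flipping* providers. Such a provider runs the honest code, but answers that code's queries to $h$ with a stateful procedure of its choice.

## 4 Candidate Sets for Individual Fairness

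### 4.1 RESPIR on Subcubes

A model may be very unfair along a single unknown feature. If the candidate set consists of unrelated edges, the provider then needs to alter only a $1/d$ fraction of the labels. To raise this fraction, we compare each candidate with $t$ neighbors.

Fix $1\le t\le d$, partition the features into $r=\lceil d/t\rceil$ blocks of size at most $t$, and set $k=\lceil 8r/\Delta\rceil$.

- **Step 1.** For $j=1,\dots,k$, the auditor independently draws a uniform point $x_j$ and a uniform block $T_j$, and obtains the canary $h(x_j)$. Let $F_j$ be the subcube through $x_j$ whose free features are $T_j$. The auditor announces only $F_1,\dots,F_k$.
- **Step 2.** The provider commits to labels $\hat h:C\to[0,1]$ on the candidate set $C=\bigcup_jF_j$.
- **Step 3.** For each $j$, the auditor checks that $\hat h(x_j)=h(x_j)$. For each $i\in T_j$, it also retrieves an independent uniform $i$-edge of $F_j$ and checks that the two labels differ by at most $\lambda$. The provider passes if all checks succeed.

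We treat the commitment as perfectly binding. It can be realized by sending all labels or, with computational security, by verifiable PIR as in RESPIR.

**Theorem 1 (Subcube audit).** *This protocol is a $(k2^t,k)$-audit with gap $\Delta$. It always passes the honest provider of a fair model, and it retrieves $O(d/\Delta)$ labels.*

*Proof.* Completeness is immediate, and at most $k(2t+1)=O(d/\Delta)$ labels are retrieved.

For soundness, condition on the subcubes and on $\hat h$. The points $x_j$ are then independent and uniform in their subcubes. In $F_j$, let $u$ be the fraction of points where $\hat h\ne h$, and let $v_i$ be the fraction of $i$-edges violated by $\hat h$. A single edge has unfairness at most $1/2$. Lemma 1 below, applied to $\hat h|_{F_j}$ with singleton blocks, therefore gives

$$\operatorname{dist}(h|_{F_j})\le u+\operatorname{dist}(\hat h|_{F_j})\le u+\sum_{i\in T_j}v_i .$$

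The checks on $F_j$ all succeed with probability

$$(1-u)\prod_i(1-v_i)\le e^{-\operatorname{dist}(h|_{F_j})}\le 1-\tfrac12\operatorname{dist}(h|_{F_j}).$$

The last expression does not depend on $\hat h$. If $\operatorname{dist}(h)\ge\Delta$, Lemma 1 also gives $\mathbb E\operatorname{dist}(h|_{F_j})\ge\Delta/(2r)$. Since the subcubes are independent, the provider passes with probability at most $(1-\Delta/(4r))^k\le e^{-2}$. ∎

**Lemma 1 (Unfairness is visible on subcubes).** *For every partition of the features into blocks,*

$$\operatorname{dist}(h)\le 2\sum_{\text{blocks }T}\mathbb E\operatorname{dist}(h|_{F_T}),$$

*where $F_T$ is a uniform subcube with free features $T$.*

The proof is in Appendix A.

### 4.2 Manipulation Difficulty Analysis

We now show that no model-agnostic protocol is substantially better.

**Theorem 2 (Canaries versus candidates).** *Let $\kappa=\min(\lambda,1-\lambda)$, let $d$ be sufficiently large, and let $2^{-d/2}\le\Delta\le\kappa/200$. For every $N\ge1$, every $(N,k)$-audit with gap $\Delta$ satisfies*

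$$k=\Omega\!\left(\frac{\kappa}{\Delta}\Big(1+\frac{d}{\log(Nd)\,\log^2 d}\Big)\right).$$

*Consequently, for fixed $\lambda$ and $N\ge(9d/\Delta)^2$, the least possible number $k^*$ of canaries satisfies*

$$\Omega\!\left(\frac1\Delta\Big(1+\frac{d}{\log N\,\log^2 d}\Big)\right)\le k^*\le O\!\left(\frac1\Delta\Big(1+\frac{d}{\log N}\Big)\right).$$

The proof joins two fair models along a secret feature. For $Y:\mathcal X\to\{-1,0,1\}$, define

$$g_Y(x):=\begin{cases}0&\text{if }Y(x)Y(y)=-1\text{ for some neighbor }y\text{ of }x,\\ Y(x)&\text{otherwise.}\end{cases}$$

The value $g_Y(x)$ is determined by $Y|_{\Gamma(x)}$, and $g_Y$ changes by at most $1$ along each edge. The *splice* of $Y^0$ and $Y^1$ along feature $i$ is the function $x\mapsto g_{Y^{x_i}}(x)$.

Given a distribution for $Y$, consider an algorithm that makes *label queries* and *canary queries* in one of two worlds.

- In the **honest world**, a query $x$ of either kind returns $Y|_{\Gamma(x)}$.
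- In the **spliced world**, $Y^0,Y^1$ are independent copies of $Y$, and $i$ is a uniform feature. A canary query $x$ returns $Y^{x_i}|_{\Gamma(x)}$. Label queries are answered by a *forger*, who knows $i$ and the randomness defining $Y^0,Y^1$, but does not see the canary queries.

Theorem 3, stated in Section 4.3, provides a distribution for which the splice is unfair and the two worlds are hard to distinguish.

*Proof of Theorem 2.* Let $a$ be the largest integer with $2^a\le\kappa/(100\Delta)$. Then $1\le a\le d/2$ and $2^a>\kappa/(200\Delta)$. Put $d'=d-a$, write inputs as $(z,x)\in\{0,1\}^a\times\{0,1\}^{d'}$, and apply Theorem 3 in dimension $d'$.

For each $z$ of even weight, draw an independent copy $Y_z$. With $\alpha=\min(\lambda,1/2)$, set

$$h(z,x)=\begin{cases}\tfrac12+\alpha\, g_{Y_z}(x)&\text{if }z\text{ has even weight},\\ \tfrac12&\text{otherwise.}\end{cases}$$

This model is always fair.

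Now pick a uniform $z^*$ of even weight and replace $g_{Y_{z^*}}$ by a splice. By Theorem 3(i), with probability $1-o(1)$ there are at least $2^{d'-1}/50$ disjoint edges whose values differ by $2\alpha=\lambda+\kappa$. Repairing each one requires a total change of at least $\kappa$. The modified model then has unfairness at least $\kappa2^{-a}/100\ge\Delta$.

We turn the audit into a distinguisher. It draws $z^*$ and all other $Y_z$, and simulates the auditor, the honest provider's code and any setup. On inputs with $z=z^*$, it answers the provider through label queries and the auditor through canary queries. It rejects if more than $k':=\lfloor 20k/2^{a-1}\rfloor$ canary queries would be needed. Otherwise it returns the audit's verdict.

In the honest world, the untruncated execution is independent of $z^*$. It places at most $k/2^{a-1}$ canaries at $z^*$ on average, so the distinguisher accepts with probability at least $2/3-1/20$. In the spliced world, the execution is that of a label-flipping provider whose deployed model is the modified one. The distinguisher then accepts with probability at most $1/3+o(1)$.

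By Theorem 3(ii), either $k'>d'$ or $k'B/d'\ge1/4$. In both cases $k'\ge\max(1,d'/(4B))$. The lower bound follows from

$$k\ge \frac{2^ak'}{40}\ge\frac{\kappa k'}{8000\,\Delta}.$$

For the upper bound, apply Theorem 1 with $t=\min(d,\lfloor\frac12\log_2N\rfloor)$. Since $k\le9d/\Delta\le\sqrt N$, the candidate set has at most $N$ points. ∎

**Illustrative Example.** Fix $\lambda$ and $\Delta$. An auditor working alone can use $O(d)$ canaries. With any polynomial number of labels from the provider, it still needs $\Omega(d/\log^3d)$. Reducing this number to $\sqrt d$ takes $2^{\tilde\Theta(\sqrt d)}$ labels, and reducing it to a constant takes $2^{\tilde\Theta(d)}$. For demographic parity at the same gap, neither resource depends on $d$.

### 4.3 Intermediate Splicing Result

**Theorem 3 (Splicing).** *For all sufficiently large $d$ and all $N\ge1$, there are a distribution of $Y$, a forger, and a number $1\le B=O(\log(Nd)\log^2d)$ such that:*

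1. *(i) With probability $1-o(1)$, on at least a $1/50$ fraction of the $i$-edges the splice equals $1$ at the end with $x_i=0$ and $-1$ at the other end.*
2. *(ii) For every algorithm making at most $N$ label queries and at most $k\le d$ canary queries, the acceptance probabilities in the two worlds differ by at most $kB/d+O(1/d)$.*

*The error terms are uniform in $N$.*

The function $Y$ will threshold a sum of many random signs, each shared by a subcube. The forger takes each sign from one of the two copies, and decides which before looking at it. Its answers thus have exactly the honest distribution. The difficulty is to make these decisions online so that, around any canary $x$ and for most $i$, nearly all signs come from copy $x_i$.

*Parameters.* Set

$$L=(N+d)(d+1),\quad p=\frac1{16\ln d},\quad \delta=d^{-11},\quad \eta=d^{-4},\quad M=\lceil10dL/\delta^2\rceil .$$

Let $m$ be the least odd integer with $m\ge8\ln(2/\delta)$. Let $\theta=p/m$ and $B=8(1+\ln L)/\theta$.

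*Cells.* A *pattern* is a tuple $(I_1,\dots,I_m)$ of sets of features, and its *support* is their union. We fix $M$ patterns, chosen in Lemma 2. A *cell* is a pair consisting of an index $j\le M$ and an assignment to the support of pattern $j$. Each point $y$ belongs to $M$ cells $c_1(y),\dots,c_M(y)$.

*The random function.* Give each cell $c$ an independent uniform sign $\xi(c)$. Give each point $y$ an independent noise $U(y)$ with density $\frac d2e^{-d|u|}$. Define

$$G_\xi(y)=\frac1{\sqrt M}\sum_{j=1}^M\xi(c_j(y)),\qquad Y(y)=\rho\big(G_\xi(y)+U(y)\big),$$

where $\rho(s)$ is $1$ for $s>1$, is $-1$ for $s<-1$, and is $0$ otherwise.

*Votes.* Let $Q$ be a list of points. For $y\in Q$ and a set $I$ of features, let $\operatorname{first}_Q(y,I)$ be the earliest entry of $Q$ that agrees with $y$ on $I$. Fix a feature $i$. If pattern $j$ is $(I_1,\dots,I_m)$, the *vote* of the cell $c_j(y)$ is the majority of the bits

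$$\operatorname{first}_Q(y,I_1)_i,\ \dots,\ \operatorname{first}_Q(y,I_m)_i .$$

This depends on $y$ only through the cell. Moreover, the first entry of $Q$ lying in the cell agrees with $y$ on all of $I_1,\dots,I_m$. Hence:

> **(∗)** A cell's vote is determined by the prefix of $Q$ ending at the first entry in that cell.

*The forger.* Let $(\xi^b,U^b)$ define $Y^b$. The forger keeps a list, initially empty. On a label query $x$, it appends $\Gamma(x)$ in a fixed order. Let $s(c)$ be the vote of cell $c$, and let $b(y)$ be the majority vote among the cells of $y$, with ties going to $0$. For each $y\in\Gamma(x)$, the forger reports

$$\rho\Big(\frac1{\sqrt M}\sum_{j=1}^M\xi^{s(c_j(y))}(c_j(y))+U^{b(y)}(y)\Big).$$

By (∗), repeated queries receive the same answer.

When $\Gamma(x)\subseteq Q$, call $i$ *good for $(Q,x)$* if every $y\in\Gamma(x)$ has at most $\delta M$ cells whose vote differs from $x_i$.

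**Lemma 2 (Choice of patterns).** *For large $d$, the patterns can be chosen so that:*

- *(a) each feature lies in at most $2pM$ supports;*
- *(b) two points at Hamming distance at least $d/4$ share at most $\delta M$ cells;*
- *(c) for every list $Q$ of length at most $L$ and every $x$ with $\Gamma(x)\subseteq Q$, all but at most $B$ features are good for $(Q,x)$.*

*Proof.* Draw all sets of all patterns independently, including each feature independently with probability $\theta$. Let $I$ denote one such set.

Fix $Q$ and $x$ as in (c), and put $w_i=\Pr[\operatorname{first}_Q(x,I)_i\ne x_i]$. An entry at distance at least $u$ from $x$ agrees with $x$ on $I$ with probability at most $e^{-\theta u}$. Therefore

$$\sum_iw_i=\mathbb E\,\|x-\operatorname{first}_Q(x,I)\|_1\le\int_0^\infty\min(1,Le^{-\theta u})\,du=\frac{1+\ln L}{\theta}.$$

So at most $B$ features have $w_i>1/8$.

Take any other feature $i$, and any $y\in\Gamma(x)$. With probability at least $1-\theta$, the points $x$ and $y$ agree on $I$, in which case $\operatorname{first}_Q(y,I)=\operatorname{first}_Q(x,I)$. Thus

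$$\Pr[\operatorname{first}_Q(y,I)_i\neq x_i]\le\tfrac18+\theta\le\tfrac14 .$$

By Hoeffding's inequality, the vote of $c_j(y)$ differs from $x_i$ with probability at most $e^{-m/8}\le\delta/2$, independently for each $j$.

Similarly, a given feature lies in a given support with probability at most $p$. Two points as in (b) agree on a given support with probability at most $e^{-pd/4}\le\delta/2$.

It therefore suffices that none of these empirical frequencies over the $M$ patterns exceeds its mean by more than $\delta/2$. Each does so with probability at most $e^{-M\delta^2/2}\le e^{-5dL}$. Their number is at most $2^{dL+1}2^dd(d+1)+d+4^d\le e^{2dL}$, so a suitable choice exists. ∎

Property (c) shows that $k$ canaries can threaten at most $kB$ values of the secret feature, however the queries are chosen. Appendix B turns this observation into a full proof of Theorem 3.

## 5 Limitations, Discussion and Conclusion

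### 5.1 Applicability of the Results

**Audited Metric.** The splicing argument applies beyond the Lipschitz condition. Appendix C treats deterministic binary classifiers and monotone scores.

**Computational Security.** The forger uses $\operatorname{poly}(N,d)$ operations and lookups into the tables $(\xi^b,U^b)$. These tables are exponentially large, but they can be compressed. The distinguishing experiment, and each moment used to prove Theorem 3(i), read only $\operatorname{poly}(N,d)$ entries. Each $U(y)$ matters only through which of $O(M)$ intervals contains it. We may therefore round the probabilities of these intervals to $O(\log(Nd))$ bits and use $\operatorname{poly}(N,d)$-wise independent tables. The models and the forger in Theorem 2 then have circuits of size $\operatorname{poly}(N,d,1/\Delta)$. Requiring soundness only against providers with this much extra computing power does not avoid the bound.

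### 5.2 Discussion

Our results suggest three design principles.

1. *Candidate sets should be dense in similar pairs.* The subcube audit gains a factor $t$ because each candidate has $t$ neighbors in the set.
2. *More elaborate black-box protocols gain little.* Adaptive candidate sets, further rounds and stronger cryptography save at most a factor $O(\log^2d)$ in canaries over the subcube audit.
3. *Large savings require the model's code.* With $t=d$, Theorem 1 uses $O(1/\Delta)$ canaries and retrieves $O(d/\Delta)$ labels from a commitment to all of $\mathcal X$. A provider can realize this by committing to its circuit and proving the requested evaluations, with tools such as those of Waiwitlikhit et al. (2024). Theorem 2 shows that no efficient model-agnostic protocol can replace this step.

**Limitations.** Our bounds differ by a factor $O(\log^2d)$, and we do not determine the dependence on $\lambda$ as it tends to $0$. The lower bound is asymptotic, with large constants. It is also a worst-case statement over models whose size grows with $N$. It does not apply when the provider can learn a description of its model from $N$ queries.

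### 5.3 Conclusion

For individual fairness, the number of canaries decreases only with the logarithm of the candidate set size, and RESPIR on subcubes essentially attains this rate. It remains to remove the logarithmic gap, and to find the corresponding rate for weighted or Euclidean similarity metrics and for non-uniform populations.

## References

Amir, N.; Goldreich, O.; and Rothblum, G. N. 2025. Doubly Sub-Linear Interactive Proofs of Proximity. *ITCS*.

Ben-Sasson, E.; and Sudan, M. 2006. Robust Locally Testable Codes and Products of Codes. *Random Structures & Algorithms* 28.

Berman, P.; Raskhodnikova, S.; and Yaroslavtsev, G. 2014. $L_p$-Testing. *STOC*.

Blanc, G.; and Valiant, G. 2025. Adaptive and Oblivious Statistical Adversaries Are Equivalent. *STOC*. arXiv:2410.13548.

Calinescu, G.; Karloff, H.; and Rabani, Y. 2001. Approximation Algorithms for the 0-Extension Problem. *SODA*.

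Couteau, G.; Melissaris, N.; and Paris, T. 2026. Interactive Proofs of Proximity for Model Evaluation. arXiv:2609.32007.

Crandall, M. G.; and Tartar, L. 1980. Some Relations between Nonexpansive and Order Preserving Mappings. *Proc. AMS* 78.

Dwork, C.; Hardt, M.; Pitassi, T.; Reingold, O.; and Zemel, R. 2012. Fairness through Awareness. *ITCS*.

Garcia Bourrée, J.; et al. 2025. Robust ML Auditing Using Prior Knowledge. *ICML*.

Godinot, A.; Azogagh, S.; Ferry, J.; and Gambs, S. 2026. Manipulation-Proof Oblivious Audits against Deceptive Model Providers. arXiv:2608.04365.

Godinot, A.; et al. 2024. Under Manipulations, Are Some AI Models Harder to Audit? *SaTML*.

Hoeffding, W. 1963. Probability Inequalities for Sums of Bounded Random Variables. *JASA* 58.

Indyk, P.; and Motwani, R. 1998. Approximate Nearest Neighbors: Towards Removing the Curse of Dimensionality. *STOC*.

Jha, M.; and Raskhodnikova, S. 2013. Testing and Reconstruction of Lipschitz Functions with Applications to Data Privacy. *SIAM J. Comput.* 42.

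Maurer, U.; Renner, R.; and Holenstein, C. 2004. Indifferentiability, Impossibility Results on Reductions, and Applications to the Random Oracle Methodology. *TCC*.

Patarin, J. 2008. The "Coefficients H" Technique. *SAC*.

Rothblum, G. N.; Vadhan, S.; and Wigderson, A. 2013. Interactive Proofs of Proximity: Delegating Computation in Sublinear Time. *STOC*.

Verma, R.; et al. 2026. Fairness Auditing: Lower Bounds on Company Manipulation. arXiv:2608.00568.

Waiwitlikhit, S.; et al. 2024. Trustless Audits without Revealing Data or Models. *ICML*.

Yan, T.; and Zhang, C. 2022. Active Fairness Auditing. *ICML*.

## Appendix A. Proof of Lemma 1

On a fixed subcube, the fair real-valued functions form a closed convex set. This set is stable under pointwise maximum, pointwise minimum and addition of constants. Let $\Pi$ be the Euclidean projection onto it, so that

$$\langle f-\Pi f,\ v-\Pi f\rangle\le0\quad\text{for every fair }v. \tag{1}$$

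The map $\Pi$ commutes with adding constants. Taking $v=\Pi f\pm1$ in (1) shows that it preserves means.

It also preserves order. Suppose $f\le f'$, and put $w=(\Pi f-\Pi f')_+$. Both $\Pi f-w=\min(\Pi f,\Pi f')$ and $\Pi f'+w=\max(\Pi f,\Pi f')$ are fair. Thus (1) gives $\langle f-\Pi f,w\rangle\ge0$ and $\langle f'-\Pi f',w\rangle\le0$. Subtracting,

$$0\ge\langle f-f',w\rangle\ge\langle\Pi f-\Pi f',w\rangle=\|w\|_2^2,$$

so $w=0$.

Since $\Pi$ preserves order and commutes with constants, it is nonexpansive in $L_\infty$. For arbitrary $f,f'$, we also have

$$(\Pi f-\Pi f')_+\le\Pi\max(f,f')-\Pi f',$$

and the right side has mean $\mathbb E(f-f')_+$. Adding the symmetric inequality shows that $\Pi$ is nonexpansive in $L_1$. Comparing with a nearest fair function, which $\Pi$ fixes, gives $\mathbb E|f-\Pi f|\le2\operatorname{dist}(f)$.

Let $P_j$ apply $\Pi$ on every subcube whose free features form the $j$th block. It enforces the constraints for features in that block. By $L_\infty$ nonexpansiveness, it preserves the constraints for any other feature whose constraints all hold already. Hence $P_1\cdots P_rh$ is fair. By $L_1$ nonexpansiveness,

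$$\mathbb E|h-P_1\cdots P_rh|\le\mathbb E|h-P_1h|+\mathbb E|h-P_2\cdots P_rh|\le\dots\le\sum_j\mathbb E|h-P_jh| .$$

The term for block $T$ is at most $2\,\mathbb E\operatorname{dist}(h|_{F_T})$. ∎

## Appendix B. Proof of Theorem 3

### B.1 The Splice Is Unfair

*Means.* Since $M\ge d$, the central limit theorem gives

$$\Pr[Y(y)=1]=\Pr[Y(y)=-1]=\varphi+o(1),\qquad \varphi:=\Pr[\mathcal N(0,1)>1]=0.158\ldots$$

For neighbors $y,y'$, Lemma 2(a) shows that $\sqrt M\,(G_\xi(y)-G_\xi(y'))$ is a sum of at most $4pM$ independent signs. As $p\to0$ and $G_\xi(y)$ is asymptotically normal,

$$\Pr[Y(y)\ne Y(y')]=o(1). \tag{2}$$

Moreover, $Y(y)Y(y')=-1$ requires $|G_\xi(y)-G_\xi(y')|>1$ or a noise larger than $1/2$ in absolute value. This has probability at most $2e^{-1/(8p)}+2e^{-d/2}=O(d^{-2})$. By a union bound over neighbors and Markov's inequality, with probability $1-o(1)$ the functions $g_Y$ and $Y$ differ on only an $o(1)$ fraction of points.

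*Concentration.* Fix $i$. For an $i$-edge $e$, let $Z(e)\in\{0,1\}$ be a fixed function of the four values of $Y^0,Y^1$ at its ends.

Suppose two $i$-edges $e,e'$ are at distance at least $d/4$. By Lemma 2(b), each end of $e'$ shares at most $2\delta M$ cells with the ends of $e$. Recompute $Z(e')$ with fresh signs on the shared cells, in both copies. The result is independent of $Z(e)$. Each of the four values of $G$ moves by at most $2\sqrt\delta$ in expectation. Since

$$\Pr[\rho(s+U)\ne\rho(s'+U)]\le d\,|s-s'|,$$

the value $Z(e')$ changes with probability at most $8d\sqrt\delta$. Hence $\operatorname{Cov}(Z(e),Z(e'))=O(d^{-4})$.

All but an $e^{-\Omega(d)}$ fraction of pairs of $i$-edges are this far apart. The average of $Z$ over the $i$-edges therefore has variance $O(d^{-4})$. By Chebyshev's inequality and a union bound:

> **(∗∗)** With probability $1-O(1/d)$, for every $i$, this average is within $1/d$ of its mean.

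Let $Z(e)$ indicate that $Y^0=1$ at the end with $x_i=0$ and $Y^1=-1$ at the other end. Its mean is $\varphi^2+o(1)$, and $\varphi^2>0.025$. Passing from $Y^b$ to $g_{Y^b}$ changes the average by $o(1)$. This proves (i).

### B.2 The Worlds Are Indistinguishable

We may assume that the algorithm is deterministic and respects its query bounds on every sequence of answers. Let $\mathbb P_0$ denote probability in the honest world, and $\mathbb P_i$ probability in the spliced world with feature $i$.

Consider a transcript $\tau$ of queries and answers with $\mathbb P_0(\tau)>0$. Let $Q(\tau)$ list the balls of its label queries in order, followed by the balls of its canary queries. This list has length at most $L$, and $\tau$ assigns a single value $\tau(y)$ to each of its points. Let $K(\tau)$ be the union of the canary balls, so that $|K(\tau)|\le d(d+1)$.

Fix $i$. Let $s_\tau(c)$ and $b_\tau(y)$ be the votes and majority votes computed from $Q(\tau)$. Let $W_\tau(y)$ be the set of cells of $y$ whose vote differs from $b_\tau(y)$.

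Call $\tau$ *$i$-good* if $i$ is good for $(Q(\tau),x)$ for every canary $x$. In that case,

$$b_\tau(y)=x_i\quad\text{and}\quad|W_\tau(y)|\le\delta M\qquad\text{for every canary }x\text{ and every }y\in\Gamma(x). \tag{3}$$

Finally, define

$$\Omega_\tau:=\Big\{\xi:\ \Big|\sum_{c\in W_\tau(y)}\xi(c)\Big|\le\eta\sqrt M\ \text{ for all }y\in K(\tau)\Big\}.$$

**Step 1: small perturbations rarely change an answer.** For $|s-s'|\le2\eta$ and $v\in\{-1,0,1\}$,

$$\Pr[\rho(s+U)=\rho(s'+U)=v]\ \ge\ (1-6d\eta)\Pr[\rho(s+U)=v]. \tag{4}$$

Indeed, $\{u:\rho(s+u)=v\}$ is an interval of length at least $2$. Intersecting it with its translate removes at most a piece of length $2\eta$ at one end. On the subinterval of length $1/d$ at that end, the density varies by a factor at most $e$. The removed piece thus carries at most a fraction $2ed\eta\le6d\eta$ of the mass.

**Step 2: comparing a fixed transcript.** We claim that every $i$-good $\tau$ satisfies

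$$\mathbb P_i(\tau)\ \ge\ (1-O(1/d))\ \mathbb P_0(\tau\text{ and }\xi\in\Omega_\tau). \tag{5}$$

In the spliced world, for the cells and points met by $Q(\tau)$, rename

$$\xi(c)=\xi^{s_\tau(c)}(c),\qquad\xi'(c)=\xi^{1-s_\tau(c)}(c),\qquad U(y)=U^{b_\tau(y)}(y).$$

Because $\tau$ is fixed, these variables are independent and have the same laws as the original signs and noises.

As long as an execution follows $\tau$, the forger's list is a prefix of $Q(\tau)$. By (∗), its votes agree with $s_\tau$, so it reports $\rho(G_\xi(y)+U(y))$ at $y$. By (3), the canary oracle reports $\rho(G'(y)+U(y))$ at $y\in K(\tau)$, where

$$G'(y)=G_\xi(y)+\frac1{\sqrt M}\sum_{c\in W_\tau(y)}\big(\xi'(c)-\xi(c)\big).$$

The execution therefore produces $\tau$ whenever both of the following hold:

- $\rho(G_\xi(y)+U(y))=\tau(y)$ for all $y\in Q(\tau)$;
- $\rho(G'(y)+U(y))=\tau(y)$ for all $y\in K(\tau)$.

The first condition is exactly the event that the honest world produces $\tau$.

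Condition on $\xi,\xi'\in\Omega_\tau$. Then $|G'-G_\xi|\le2\eta$ on $K(\tau)$. By (4) and the independence of the noises, adding the second condition retains at least a fraction $(1-6d^{-3})^{d(d+1)}=1-O(1/d)$ of the probability. Finally, $\xi'$ is independent of $(\xi,U)$. By (3) and Hoeffding's inequality,

$$\Pr[\xi'\notin\Omega_\tau]\le2d(d+1)e^{-\eta^2/(2\delta)}=2d(d+1)e^{-d^3/2}.$$

This proves (5).

**Step 3: controlling adaptivity.** Now let $\tau$ be the random transcript of the honest world. We claim that

$$\mathbb P_0(\tau\text{ is }i\text{-good and }\xi\notin\Omega_\tau)=O(1/d). \tag{6}$$

The sets $W_\tau(y)$ depend on $\xi$, and a canary answer may carry information about a cell before its vote is fixed. We handle this by enumerating the canary answers.

Condition on $U$, and fix one of the at most $3^{d(d+1)}$ possible sequences $\gamma$ of $k$ canary answers. Run the algorithm, answering label queries from $Y$ and canary queries from $\gamma$. Form the list $Q_\gamma$ of this run as above, with the canary balls last.

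Go through $Q_\gamma$ in order, exposing the signs of each entry's new cells one at a time. Every entry is determined by $\gamma$, $U$ and the signs exposed for earlier entries. By (∗), each cell's vote is therefore determined before its sign is exposed.

For a fixed point $y$ and bit $b$, let $S$ be the sum of the signs of the first $\lfloor\delta M\rfloor$ exposed cells that contain $y$ and have vote different from $b$, or of all such cells if there are fewer. Each summand is selected before it is seen, and there are at most $\delta M$ summands. Hence $\mathbb Ee^{uS}\le e^{u^2\delta M/2}$ for every real $u$, and

$$\Pr[|S|>\eta\sqrt M]\le2e^{-d^3/2}.$$

Suppose the event in (6) occurs, and take $\gamma$ to extend the actual canary answers. Then $Q_\gamma=Q(\tau)$. For $y\in K(\tau)$ and $b=b_\tau(y)$, (3) shows that $S$ is exactly the sum of $\xi$ over $W_\tau(y)$. So $|S|>\eta\sqrt M$ for some triple $(\gamma,y,b)$. A union bound gives probability at most $3^{d(d+1)}2^{d+2}e^{-d^3/2}$, which proves (6).

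**Step 4: averaging over the secret feature.** By (5) and (6), the total variation distance between the transcript distributions is

$$\sum_\tau\big(\mathbb P_0(\tau)-\mathbb P_i(\tau)\big)_+\le\mathbb P_0(\tau\text{ is not }i\text{-good})+O(1/d).$$

The law $\mathbb P_0$ does not depend on $i$. By Lemma 2(c), each transcript fails to be $i$-good for at most $kB$ features. Averaging over $i$ gives $kB/d+O(1/d)$, which proves (ii). ∎

## Appendix C. Extensions to Binary Classifiers and Monotonicity

For a classifier $h:\mathcal X\to\{0,1\}$, the *flip rate* of feature $i$ is $\Pr_x[h(x)\ne h(x\oplus e_i)]$. We use Definition 1 with the passing and failing conditions changed as follows.

**Theorem 4 (Other audited properties).** *Let $d$ be sufficiently large and $N\ge d^3$.*

- *(a) Fix $0<\varepsilon<\varepsilon'\le1/4$. Consider audits that pass classifiers whose flip rates are all at most $\varepsilon$, and fail those with a flip rate of at least $\varepsilon'$. The least possible number of canaries is $\Omega(1+d/(\log N\log^2d))$ and $O(1+d/\log N)$.*
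- *(b) The same lower bound holds for audits that pass monotone scores $h:\mathcal X\to[0,1]$, and fail scores that differ from every monotone function on at least $1\%$ of inputs.*

*Proof.* For the lower bound in (a), use the classifier $\mathbf 1[Y(x)=1]$ in the honest world and $\mathbf 1[Y^{x_i}(x)=1]$ in the spliced world. By (2) and (∗∗), with probability $1-o(1)$ all flip rates of the first are $o(1)$. By (∗∗), with probability $1-o(1)$ feature $i$ of the second has flip rate $2\varphi(1-\varphi)+o(1)>1/4$. An audit thus distinguishes the worlds with advantage $1/3-o(1)$, and Theorem 3(ii) gives the bound.

For the upper bound, let $\beta=\varepsilon'-\varepsilon$ and $t=\min(d,\lfloor\frac12\log_2N\rfloor)$. Partition the features into $\lceil d/t\rceil$ blocks of size at most $t$. For each block, draw $R=\lceil8\beta^{-2}\ln(20d)\rceil$ independent uniform subcubes. The provider sends their labels, which number at most $dR\,2^t\le N$.

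For each block, the auditor draws $\lceil24/\beta\rceil$ independent canaries, each a uniform point of a uniformly chosen subcube of that block. It rejects if a canary disagrees with its label, or if some feature's reported flip rate, averaged over its $R$ subcubes, exceeds $\varepsilon+\beta/2$.

By Hoeffding's inequality, with probability at least $9/10$ all true averaged rates are within $\beta/4$ of the flip rates. This gives completeness. On the same event, hiding a flip rate of $\varepsilon'$ requires lowering an averaged rate by at least $\beta/4$. The provider must then change at least a $\beta/8$ fraction of that block's labels. The canaries miss this with probability at most $e^{-3}$, which gives soundness.

For (b), use the score $(\|x\|_1+g(x)+1)/(d+2)$, where $g$ is $g_Y$ in the honest world and the splice in the spliced world. The first score is always monotone. By Theorem 3(i), with probability $1-o(1)$ the second decreases along at least $2^d/100$ disjoint edges, and each needs one end changed. Theorem 3(ii) again gives the bound. ∎
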